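# Sharp Accuracy Requirements for Environment Modeling in Linear Retrofit Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the dependence of retrofit control on the accuracy of an environment model can be weakened. The analysis of Ishizaki, Kawaguchi, Sasahara and Imura bounds the gap between actual and assumed performance by a multiple of $M\varepsilon$, where $\varepsilon$ is the modeling error and $M$ is the resonance peak of the network. We ask for which nondecreasing $\psi$ this can be improved to $\varepsilon(1+M\psi(\varepsilon))$, uniformly as the damping vanishes, by linear time-invariant retrofit controllers with bounded assumed performance. We consider stable subsystems that have an invertible control-to-interconnection channel but cannot be decoupled with bounded effort. Under a rank condition and uniform bounds on the model data, the improvement is possible if and only if $\int_0^1\log(1/\psi(\varepsilon))\,d\varepsilon<\infty$. In the same setting, the largest tolerable error is of order $1/\log M$, whereas designs of fixed order need an error that is polynomially small in $M$ or below the damping level. The controllers are explicit, and the constants do not otherwise depend on the model dimension. The results are illustrated on networks of second-order oscillators.

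*Keywords:* Retrofit control, Approximate modeling, Performance limitation, Bode integral, Network systems.

## 1 Introduction

An operator of one part of a large network usually knows that part well and the rest only roughly. Retrofit control [1,2] addresses this situation. A retrofit controller preserves stability for every *environment*, i.e., every remainder of the network, with which the system was stable beforehand. The linear controllers with this property are parameterized in [2,3].

Ishizaki, Kawaguchi, Sasahara and Imura [4] showed how to use an approximate environment model without giving up this guarantee. They observed that the modeling error enters the performance gap linearly, so that better modeling can be expected to give better control. However, the error $\varepsilon$ is multiplied by the resonance peak $M$ of the uncontrolled network. The estimate thus calls for $\varepsilon=O(1/M)$, which is most demanding for the lightly damped networks that most need control.

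With this background, we ask how much accuracy is really required. Our assumptions are stated in Sections 2 and 3. In particular, controllers are linear time-invariant, the subsystem and the model network are stable, and the channel from control input to interconnection output is invertible. The contributions are as follows.

- If the model is resonant and the subsystem cannot be decoupled with the allowed effort, then every retrofit controller obeys a Bode-type constraint in which the variable of integration is the *modeling error* (Theorem 3.1).
- Every error profile with a small enough logarithmic integral is attained within the architecture of [4]. The constants depend only on a tolerance and a bound on certain model data, and not otherwise on dimension or damping (Theorem 3.2).
- For families satisfying both sets of hypotheses uniformly, these results give an exact test for attainable profiles, and an accuracy threshold of order $1/\log M$ (Theorem 3.3).

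The cost of limited model information is studied for linear quadratic design in [5], where the question is which subsystem models are known, rather than how accurately. The performance analyses of retrofit control in [2,4] concern a given controller and do not bound what all retrofit controllers can achieve.

Several of our ideas have classical sources. The lower bound uses the Poisson-integral argument behind the waterbed effect [6,7]. The logarithmic integral is that of Paley and Wiener [8], and the use of a product with summable scales follows Ingham [9]. Repeating a notch to tolerate frequency errors is familiar from input shaping [10] and high-order repetitive control [11], whose trade-offs are computed in [12]. Those works concern uncertain frequencies or periods. Here the error is an unstructured transfer matrix acting on a network with arbitrarily many modes. The two steps that handle this are a pointwise constraint extracted from environments with a prescribed peak, and a determinant that notches all modes at once at a dimension-free cost.

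Section 2 reviews the results we use and gives a motivating example. Section 3 proves the lower bound and the matching construction. Section 4 returns to the example, and Section 5 concludes.

**Notation.** Systems and controllers are proper and real rational, and $\mathcal{RH}_\infty$ is the set of stable ones. The spectral, trace, Frobenius and $\mathcal L_\infty$ norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$. We write $\log^+=\max\{\log,0\}$. For a point $s_0$ with $\operatorname{Re}s_0>0$, the Poisson measure is
$$d\mu(\omega)=\frac{\operatorname{Re}s_0}{\pi|j\omega-s_0|^2}\,d\omega .$$

## 2 Review of Existing Retrofit Control

### 2.1 General Formulation

Consider a subsystem $G$ and an environment $\overline G$ given by
$$
\begin{bmatrix}w\\ z\\ y\end{bmatrix}=
\begin{bmatrix}G_{wv}&G_{wd}&G_{wu}\\ G_{zv}&G_{zd}&G_{zu}\\ G_{yv}&G_{yd}&G_{yu}\end{bmatrix}
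\begin{bmatrix}v\\ d\\ u\end{bmatrix},\qquad v=\overline Gw .
$$
Here $v,w$ are interconnection signals, $d$ is the disturbance, $u$ the control input, $z$ the evaluation output, and $y$ the measurement output. As in [4], the controller $K$ measures $(y,w,v)$.

**Definition 2.1.** An environment is *admissible* if its feedback connection with $G$ is internally stable. A controller is a *retrofit controller* if the controlled system is internally stable for every admissible environment.

Let $\overline G_{\rm apx}$ be an environment model, and put $\Delta=\overline G-\overline G_{\rm apx}$. The *model network* $G^+$ is obtained from $G$ by substituting $v=\overline G_{\rm apx}w+\hat v$. We label its blocks like those of $G$.

**Assumption 2.1.** The subsystem $G$ is stable and $\overline G_{\rm apx}$ is admissible. The matrix $G_{wu}$ is square with $\det G_{wu}\not\equiv0$, and $G_{zv}$ has full column normal rank. The evaluation output is $z=(z_0,u)$, and the blocks of $G$ with output $w$ or $z_0$ are strictly proper.

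This assumption is in force throughout.

### 2.2 Review of Retrofit Control with an Environment Model

The following combines [2, Theorem 1 and Lemma 1] with [4, Theorem 3.1]. Because $G_{wu}$ is invertible, every retrofit controller is output-rectifying in the sense of those papers.

**Proposition 2.1.** The retrofit controllers are exactly the controllers whose Youla parameter is
$$
Q\begin{bmatrix}I&0&-G_{yv}\\0&I&-G_{wv}\end{bmatrix},\qquad Q\in\mathcal{RH}_\infty .
$$
Each can be implemented as the extended output rectifier of [4] followed by a *module controller* $\hat K$ that stabilizes $G^+_{(y,w)u}$. For every admissible environment, the map from $d$ to $u$ is $U=QG_{(y,w)d}$, and the map from $d$ to $z$ is
$$
T_{zd}=\hat T_{zd}+\Lambda\Delta\hat T_{wd}, \tag{1}
$$
where
$$
\hat T_{zd}=G^+_{zd}+G^+_{zu}U,\qquad \hat T_{wd}=G^+_{wd}+G^+_{wu}U,\qquad \Lambda=G_{zv}(I-\overline GG_{wv})^{-1}.
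$$

We write $P=G^+_{wv}$. Since $I-\overline GG_{wv}=(I-\Delta P)(I-\overline G_{\rm apx}G_{wv})$, we have
$$
\Lambda=G^+_{zv}(I-\Delta P)^{-1}. \tag{2}
$$
We call $\|\Lambda\|_\infty$ the *resonance peak*. Its value for the model is $M_0=\|G^+_{zv}\|_\infty$.

**Definition 2.2.** The *assumed performance* of a retrofit controller is $\hat\gamma(K)=\|\hat T_{zd}\|_\infty$. For $\varepsilon>0$ and $M\ge M_0$, let $\mathcal E(\varepsilon,M)$ be the set of admissible environments with $\|\Delta\|_\infty\le\varepsilon$ and $\|\Lambda\|_\infty\le M$. The *worst-case gap* is
$$
J_K(\varepsilon,M)=\sup_{\overline G\in\mathcal E(\varepsilon,M)}\|\Lambda\Delta\hat T_{wd}\|_\infty .
$$

By (1), the worst value of $\|T_{zd}\|_\infty$ on $\mathcal E(\varepsilon,M)$ is within $\hat\gamma(K)$ of $J_K(\varepsilon,M)$. The linear dependence observed in [4] gives
$$
J_K(\varepsilon,M)\le\|\hat T_{wd}\|_\infty\,M\varepsilon . \tag{3}
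$$

We also need the rational matrices
$$
U_*=-G_{wu}^{-1}G_{wd},\qquad V=G_{zd}+G_{zu}U_* ,
$$
which may be unstable or improper. The input $u=U_*d$ *decouples* the subsystem, meaning that $w=0$. Direct substitution gives
$$
G^+_{wd}+G^+_{wu}U_*=0,\qquad G^+_{zd}+G^+_{zu}U_*=V. \tag{4}
$$

### 2.3 Motivating Example

For $0<D\le1$, consider the subsystem
$$
\ddot\theta_1+D\dot\theta_1+2\theta_1-\theta_2=v+d,\qquad 
\ddot\theta_2+D\dot\theta_2+\theta_2-\theta_1=u,
$$
with $w=\theta_1$, $y=\dot\theta_2$ and $z=(\dot\theta_1,\dot\theta_2,u)$. The environment model is any connected network of unit masses, with damping $D$ and unit springs, attached to node 1. The model network is
$$
\ddot\theta+D\dot\theta+\mathcal K\theta=\mathbf e_1(\hat v+d)+\mathbf e_2u ,
$$
where $\mathcal K$ is the graph Laplacian plus $\mathbf e_1\mathbf e_1^{\sf T}$. Suppose that the model overlooks one spring of stiffness $\varepsilon\in[0,1]$ between node 1 and the ground, so that $\Delta=-\varepsilon$. Put
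$$
\lambda=s^2+Ds,\qquad \mathcal K_\varepsilon=\mathcal K+\varepsilon\mathbf e_1\mathbf e_1^{\sf T},\qquad 
P_\varepsilon=\mathbf e_1^{\sf T}(\lambda I+\mathcal K_\varepsilon)^{-1}\mathbf e_1=\frac{P}{1+\varepsilon P}.
$$

By the Perron–Frobenius theorem, the least eigenvalue $\omega_\varepsilon^2$ of $\mathcal K_\varepsilon$ is simple and has a positive unit eigenvector. Let $p_\varepsilon$ be the square of its first entry, and let $p=\min_{[0,1]}p_\varepsilon>0$. The Rayleigh quotient at $\mathbf e_2$ shows that $\omega_\varepsilon<1$. Modal expansion and eigenvalue perturbation give
$$
\frac pD\le|\omega_\varepsilon P_\varepsilon(j\omega_\varepsilon)|\le\|\Lambda\|_\infty\le\frac1D,\qquad 
\frac{d\omega_\varepsilon}{d\varepsilon}=\frac{p_\varepsilon}{2\omega_\varepsilon}\ge\frac p2 . \tag{5}
$$

Let $K_0$ be the retrofit controller whose module controller is the damper $u=-y$. Then $\hat T_{wd}=1/Y$, where
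$$
Y=\lambda+2-\frac1{\lambda+s+1}-\overline G_{\rm apx}
=\frac1{P_\varepsilon}-\varepsilon+\frac1{\lambda+1}-\frac1{\lambda+s+1}.
$$
At $s=j\omega$ with $\omega>0$, passivity gives $\operatorname{Im}\overline G_{\rm apx}\le0$. Hence $\operatorname{Im}Y\ge\omega/|\lambda+s+1|^2$ and $|s\hat T_{wd}|\le|\lambda+s+1|^2$. For $\omega\ge\|\mathcal K\|+1$, we also have $|s\hat T_{wd}|\le\omega/(\omega^2-\|\mathcal K\|)\le1$. The other two entries of $\hat T_{zd}$ are $\pm s\hat T_{wd}/(\lambda+s+1)$, and $|\lambda+s+1|^2\ge3/4$. Therefore $\hat\gamma(K_0)$ is bounded in terms of $\|\mathcal K\|$ alone.

On the other hand, for a fixed graph, (5) and the second expression for $Y$ bound $|Y(j\omega_\varepsilon)|$ uniformly in $D$ and $\varepsilon$. The gap is therefore at least a constant times $\varepsilon/D$. This design really needs $\varepsilon=O(D)$. We will see that the best retrofit controllers tolerate errors of order $1/\log(1/D)$, and no more.

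## 3 Theoretical Developments

### 3.1 Preliminary Analysis: A Determinant Estimate

Choose an $n$-dimensional realization of $G^+$ with
$$
\dot x=Ax+L\hat v+Wd+Bu,\qquad w=\Gamma x,\qquad z_0=Sx,
$$
where $A$ is Hurwitz and $A+A^{\sf T}\preceq0$. Such coordinates exist by Lyapunov's theorem. Define
$$
N=[\,L\ \ W\ \ B\ \ \Gamma^{\sf T}\ \ S^{\sf T}\,],\qquad \beta=\|N\|_{\rm F}^2,\qquad Z=N^{\sf T}(sI-A)^{-1}N,
$$
and put $\chi(\omega)=\|Z(j\omega)\|$ and $\rho(\omega)=\|P(j\omega)\|$. The matrices $P$, $G^+_{wd}$, $G^+_{wu}$ and $G^+_{z_0v}$ are submatrices of $Z$. Also $\|U\|_\infty\le\hat\gamma(K)$. Hence, on the imaginary axis,
$$
\rho\le\chi,\qquad\|G^+_{zv}\|\le\chi,\qquad\|\hat T_{wd}\|\le(1+\hat\gamma(K))\chi . \tag{6}
$$

**Lemma 3.1.** For $\sigma>0$, the function
$$
g_\sigma=\frac1{\det(I+\sigma Z)}=\frac{\det(sI-A)}{\det(sI-A+\sigma NN^{\sf T})}
$$
belongs to $\mathcal{RH}_\infty$. On the imaginary axis,
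$$
|g_\sigma|\le(1+\sigma^2\chi^2)^{-1/2},\qquad|1-g_\sigma|\le2\sigma\|Z\|_1 . \tag{7}
$$
Furthermore,
$$
\int\log^+(\sigma\chi)\,d\mu\le\frac{\sigma\beta}{\operatorname{Re}s_0}. \tag{8}
$$

**Proof.** For $\operatorname{Re}s\ge0$ and $\xi=(sI-A)^{-1}Nc$, we have $\operatorname{Re}c^*Zc=\operatorname{Re}\xi^*(sI-A)^*\xi\ge0$. Thus $Z+Z^*\succeq0$, and
$$
|\det(I+\sigma Z)|^2\ge\det(I+\sigma^2Z^*Z)\ge1+\sigma^2\|Z\|^2 .
$$
This proves stability and the first bound in (7). The second follows from $|g_\sigma|\le1$, $|\det(I+X)-1|\le e^{\|X\|_1}-1$ and $\min\{2,e^t-1\}\le2t$.

Both $g_\sigma$ and $1/g_\sigma$ are stable. By the Poisson formula, the integral in (8) is at most
$$
\log|\det(I+\sigma Z(s_0))|\le\sigma\|Z(s_0)\|_1\le\sigma\beta\|(s_0I-A)^{-1}\|\le\sigma\beta/\operatorname{Re}s_0 .\qquad\square
$$

### 3.2 Frequency-Domain Analysis: An Integral Constraint on the Modeling Error

An error of size about $1/\rho(\omega)$ can create a resonance at the frequency $\omega$. A retrofit controller cannot move that resonance, so it must avoid exciting it. The next lemma makes this quantitative.

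**Lemma 3.2.** Let $K$ be a retrofit controller and $M\ge2M_0$. For all but finitely many $\omega$,
$$
\|\hat T_{wd}(j\omega)\|\le\frac{6\rho(\omega)}M\,J_K\Big(\frac3{\rho(\omega)},M\Big). \tag{9}
$$

**Proof.** By symmetry, and after discarding finitely many frequencies, we may assume that $\omega>0$, $\rho=\rho(\omega)>0$, and $G^+_{zv}(j\omega)$ is injective. Let $b_0$ be a complex row with $\|b_0\|\le3/2$ and $\|b_0P(j\omega)\|\ge\rho/2$. We first prove
$$
J_K(3/\rho,M)\ge\frac M2\,\frac{\|b_0\hat T_{wd}(j\omega)\|}{\|b_0P(j\omega)\|}. \tag{10}
$$

Put $a_0=(b_0P(j\omega))^*/\|b_0P(j\omega)\|^2$. As in the proof of the small-gain theorem [13], every complex number is the value at $j\omega$ of a real constant or of a real multiple of a stable first-order all-pass function. Thus there are $a,b\in\mathcal{RH}_\infty$, of constant norm on the axis, with $a(j\omega)=a_0$ and $b(j\omega)=b_0$. For $\nu>0$ and $t\in[0,1]$, define
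$$
H=\frac{\nu s}{s^2+\nu s+\omega^2},\qquad\Delta_t=tHab,\qquad \xi_t=\frac{tH\,G^+_{zv}a}{1-tH\,bPa}.
$$
Then $\|\Delta_t\|_\infty\le3/\rho$, and (2) gives
$$
\Lambda_t=G^+_{zv}+\xi_tbP,\qquad\Lambda_t\Delta_t=\xi_tb .
$$

Let $\Omega$ be a small neighborhood of $\{\pm\omega\}$ on which $G^+_{zv}a$ and $bP$ do not vanish. As $\nu\to0$, $H$ tends to zero uniformly on the axis outside $\Omega$. Fix $\nu$ so small that, outside $\Omega$ and for all $t\in[0,1]$,
$$
|tHbPa|\le1/2,\qquad\|\xi_tbP\|<M/2 .
$$

The function $1-tHbPa$ vanishes at $j\omega$ when $t=1$. Let $t_*\in(0,1]$ be the least $t$ for which it has a zero on the axis. Such a zero must lie in $\Omega$. For $t<t_*$, the argument principle excludes zeros in the closed right half-plane. The stable system $\Delta_t$ therefore forms an internally stable loop with $G^+$, and $\overline G_{\rm apx}+\Delta_t$ is admissible.

The peak $\|\Lambda_t\|_\infty$ is continuous on $[0,t_*)$, starts at $M_0$, and tends to infinity. Choose $t$ for which it equals $M$, and a frequency $\omega'$ at which it is attained. There $\|\xi_t\|\,\|bP\|\ge M-M_0\ge M/2$. Hence $\omega'\in\Omega$ and
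$$
J_K(3/\rho,M)\ge\|(\xi_tb\hat T_{wd})(j\omega')\|\ge\frac M2\,\frac{\|(b\hat T_{wd})(j\omega')\|}{\|(bP)(j\omega')\|}.
$$
Shrinking $\Omega$ proves (10).

Finally, choose unit rows $b_1,b_2$ with $\|b_1P(j\omega)\|=\rho$ and $\|b_2\hat T_{wd}(j\omega)\|=\|\hat T_{wd}(j\omega)\|$. Both rows $b_0=b_1\pm b_2/2$ satisfy $\rho/2\le\|b_0P(j\omega)\|\le3\rho/2$. For each, (10) gives $\|b_0\hat T_{wd}(j\omega)\|\le3\rho J_K(3/\rho,M)/M$. Their difference is $b_2$, which proves (9). $\square$

To integrate (9), we need a measure of resonance and a measure of how far decoupling is out of reach.

**Definition 3.1.** Fix $s_0$ with $\operatorname{Re}s_0>0$. For $\alpha>0$ and $0<\delta\le1$, the model is *$(\alpha,\delta)$-resonant* if
$$
\mu\{\omega:\rho(\omega)\ge3/\varepsilon\}\ge\alpha\varepsilon\qquad\text{for all }\varepsilon\in[\delta,1].
$$
Its *leakage* at effort $\gamma$ is
$$
\ell=\min_{\|X\|\le\gamma}\|G^+_{wd}(s_0)+G^+_{wu}(s_0)X\|,
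$$
where $X$ ranges over complex matrices.

One isolated, lightly damped pole of $P$ gives resonance with $\delta$ proportional to its damping; see Section 4. By (4), $\ell>0$ whenever $G^+_{wu}(s_0)$ is invertible and $\|U_*(s_0)\|>\gamma$. Unless $U_*\in\mathcal{RH}_\infty$, such a point $s_0$ exists for every $\gamma$.

**Theorem 3.1.** Let Assumption 2.1 hold. Let the model be $(\alpha,\delta)$-resonant, with leakage $\ell>0$ at effort $\gamma$. For every retrofit controller with $\hat\gamma(K)\le\gamma$ and every $M\ge2M_0$,
$$
\int_0^1\log^+\frac M{J_K(\max\{\varepsilon,\delta\},M)}\,d\varepsilon\ \le\ \Theta:=\frac1\alpha\Big(\log\frac{6+\gamma}\ell+\frac\beta{\operatorname{Re}s_0}\Big). \tag{11}
$$
In particular,
$$
J_K(\varepsilon,M)\ge Me^{-\Theta/\varepsilon}\qquad\text{for all }\varepsilon\in[\delta,1]. \tag{12}
$$

**Proof.** Since $\|U(s_0)\|\le\gamma$, there are constant unit vectors $c_1,c_2$ such that $T=c_1^*\hat T_{wd}c_2$ satisfies $|T(s_0)|\ge\ell$. The function $h(\varepsilon)=\log^+(M/J_K(\varepsilon,M))$ is nonincreasing. By (6) and (9),
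$$
|T|\le(6+\gamma)\,\chi\,e^{-h(3/\rho)}
$$
almost everywhere on the axis. The Poisson–Jensen inequality and (8) with $\sigma=1$ give
$$
\log\ell\le\int\log|T|\,d\mu\le\log(6+\gamma)+\frac\beta{\operatorname{Re}s_0}-\int h(3/\rho)\,d\mu .
$$

Fix $t>0$. The values $\varepsilon\in(0,1]$ with $h(\max\{\varepsilon,\delta\})>t$ form a possibly empty interval starting at zero. For each of them, resonance gives $\mu\{h(3/\rho)>t\}\ge\alpha\varepsilon$. Integrating over $t$, we obtain
$$
\int h(3/\rho)\,d\mu\ge\alpha\int_0^1h(\max\{\varepsilon,\delta\})\,d\varepsilon .
$$
This proves (11). Monotonicity then gives $\varepsilon h(\varepsilon)\le\Theta$ on $[\delta,1]$, which is (12). $\square$

Theorem 3.1 allows controllers of any order, and it applies even when the true peak is known to be at most twice that of the model. When the order is fixed, only a power of $\varepsilon$ can be gained.

**Proposition 3.1.** In Theorem 3.1, suppose that the module controller has order at most $m-n$. Then, for $\varepsilon\in[\delta,1]$,
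$$
J_K(\varepsilon,M)\ge\frac\ell6\,e^{-\beta/(\alpha\operatorname{Re}s_0)}\Big(\frac{\alpha\varepsilon}6\Big)^mM\varepsilon .
$$

**Proof.** The function $T$ above has degree at most $m$. The substitution $\zeta=(s-s_0)/(s+\bar s_0)$ turns $\mu$ into normalized arc length on the unit circle. Write $T$ as a constant times a ratio of two products, each with at most $m$ factors of the form $(\zeta-\zeta_0)/\max\{1,|\zeta_0|\}$.

The logarithmic modulus of each factor has mean zero on the circle and is at most $\log2$. For $\zeta_0\ne0$, the modulus is at least $\frac12\big|\zeta-\zeta_0/|\zeta_0|\big|$, hence at least $1/\pi$ times the angle between $\zeta$ and $\zeta_0$. Thus the logarithmic modulus of any factor has mean at least $\log\mu(\Omega)-1$ on any set $\Omega$ of positive measure.

Take $\Omega=\{\rho\ge3/\varepsilon\}$. Since $\int\log|T|\,d\mu\ge\log\ell$ and $2e<6$, the mean of $\log|T|$ on $\Omega$ is at least $\log\ell+m\log(\alpha\varepsilon/6)$. By (9), and (8) with $\sigma=\varepsilon$, the same mean is at most
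$$
\log\frac{6J_K(\varepsilon,M)}{M\varepsilon}+\frac{\beta}{\alpha\operatorname{Re}s_0}.
$$
Comparing the two bounds proves the claim. $\square$

### 3.3 Controller Design: Attaining a Prescribed Error Profile

Our strategy is to blend a given design with the decoupling input, using a scalar filter that is very small wherever the model network has large gain. The filter must also cancel the unstable and improper parts of $G_{wu}^{-1}$.

**Assumption 3.1.** There is a list $s_1,\dots,s_r\in\mathbb C\cup\{\infty\}$, closed under conjugation with multiplicity, such that $qG_{wu}^{-1}\in\mathcal{RH}_\infty$, where
$$
q=\prod_{i=1}^rq_i,\qquad q_i=\frac{s-s_i}{s+1}\ \ (s_i\ne\infty),\qquad q_i=\frac1{s+1}\ \ (s_i=\infty).
$$
A constant $\kappa\ge1$ bounds $r$, the number of columns of $N$, $\beta$, $\|A\|$ and $\|qV\|_\infty$. For each finite $s_i$, it also bounds $|s_i|$ and $\|(s_iI-A)^{-1}\|$.

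The last condition keeps the listed zeros of the subsystem away from the modes of the model network. No bound is placed on $n$ or $M_0$.

By the *weight* of a finite product of functions $g_\sigma$, we mean the sum of the parameters $\sigma$, counted with multiplicity. Below, $O(\cdot)$ hides constants that depend only on $\kappa$.

**Lemma 3.3.** Let Assumption 3.1 hold, and let $f$ be such a product, of weight $\tau\le1/(4\kappa^2)$. Define
$$
\phi=1-\prod_{i=1}^r\Big(1-\frac f{f(s_i)}\Big). \tag{13}
$$
Then $\phi$ and $(1-\phi)/q$ belong to $\mathcal{RH}_\infty$. On the imaginary axis,
$$
|\phi|=O(|f|),\qquad|(1-\phi)/q|=O(\min\{1,\tau(1+\chi)\}). \tag{14}
$$
Moreover, $\|V(j\omega)\|=O(1)$ whenever $\chi(\omega)>2\kappa^2$.

**Proof.** Let $\mathcal D_i=\{|s-s_i|\le1/(2\kappa)\}$ for finite $s_i$, and $\mathcal D_i=\{|s|\ge2\kappa\}\cup\{\infty\}$ otherwise. On $\mathcal D_i$, a Neumann series gives $\|(sI-A)^{-1}\|\le2\kappa$, so $\|Z\|_1\le2\kappa^2$.

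Apply $|\log(1+t)|\le2|t|$, valid for $|t|\le1/2$, to the eigenvalues of each $\sigma Z$. This shows that $f$ is analytic on $\mathcal D_i$, with $|\log f|\le4\kappa^2\tau\le1$. In particular, $|f(s_i)|\ge1/e$, and $|f-1|=O(\tau)$ on $\mathcal D_i$.

The function $E_i=1-f/f(s_i)$ vanishes at $s_i$. Therefore $E_i/q_i$ is proper and stable, and the Schwarz lemma gives $|E_i/q_i|=O(\tau)$ on $\mathcal D_i$. On the axis outside $\mathcal D_i$, we have $|1/q_i|=O(1)$. There (7) gives $|f|\le1$ and $|1-f|\le2\kappa\tau\chi$. Consequently,
$$
|E_i/q_i|=O(\min\{1,\tau(1+\chi)\})
$$
on the whole axis. Multiplying over $i$ proves the second bound in (14). The first follows from $|\phi|\le(1+e|f|)^r-1$. Conjugate symmetry makes $\phi$ real rational.

Finally, if $\chi(\omega)>2\kappa^2$, then $j\omega$ lies in no $\mathcal D_i$. Hence $\|V\|\le\kappa/|q|=O(1)$ there. $\square$

We call a nondecreasing function $\psi:(0,\infty)\to(0,1]$ a *profile*.

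**Theorem 3.2.** For every $\kappa\ge1$ and $0<\eta<1/(2\kappa^2)$, there are $c,C>0$, depending only on $\kappa$ and $\eta$, with the following property. Let Assumptions 2.1 and 3.1 hold, and let $K_0$ be a retrofit controller with $\hat\gamma(K_0)\le\kappa$. For every profile with
$$
\int_0^\infty\log\frac1{\psi(\varepsilon)}\,d\varepsilon\le c,
$$
there is a retrofit controller $K$ such that
$$
J_K(\varepsilon,M)\le C\varepsilon\,(1+M\psi(\varepsilon))\qquad\text{for all }\varepsilon>0,\ M\ge M_0, \tag{15}
$$
$$
\hat\gamma(K)\le\max\{\hat\gamma(K_0),\gamma_V\}+\eta . \tag{16}
$$
Here $\gamma_V=\sup\{\|V(j\omega)\|:\chi(\omega)\ge1/\eta\}$, with $\sup\emptyset=0$. It is bounded in terms of $\kappa$ alone.

**Proof.** The bound on $\gamma_V$ follows from Lemma 3.3. Let $m\ge\max\{4\kappa,1/\eta\}$ be an integer, to be fixed below. Put $\sigma_l=m^{-2l}$ for $l=1,\dots,m$, and $c=\sigma_m/24$.

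*Construction.* For $i\in\mathbb Z$, let $k_i=\lfloor2\log_2(1/\psi(2^{-i-2}))\rfloor$. Comparing each term with the integral over $[2^{-i-3},2^{-i-2}]$ gives
$$
\sum_i2^{-i}k_i\le\frac{16}{\log2}\int_0^\infty\log\frac1\psi\,d\varepsilon\le\sigma_m .
$$
Hence $k_i=0$ for $i\le0$, and
$$
F=\prod_{i:\ 2^i\le\|Z\|_\infty}(g_{2^{-i}})^{k_i}
$$
is a finite product of weight at most $\sigma_m$. At a frequency with $2^i\le\chi<2^{i+1}$, (7) gives
$$
|F|\le2^{-k_i/2}\le\sqrt2\,\psi(2^{-i-2})\le\sqrt2\,\psi(1/(2\chi)). \tag{17}
$$

The product $f_l=g_{\sigma_l}^2F$ has weight at most $3\sigma_l\le1/(4\kappa^2)$. Let $\phi_l$ be obtained from it by (13). With $Q_0$ the parameter of $K_0$ in Proposition 2.1, define
$$
\phi=\frac1m\sum_{l=1}^m\phi_l,\qquad Q=\phi\,Q_0+(1-\phi)\,[\,0\ \ {-G_{wu}^{-1}}\,].
$$
By Lemma 3.3, $Q\in\mathcal{RH}_\infty$, so it defines a retrofit controller $K$. We mark the maps of $K_0$ by a superscript $0$. Then $U=\phi U^0+(1-\phi)U_*$, and (4) yields
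$$
\hat T_{wd}=\phi\hat T^0_{wd},\qquad\hat T_{zd}=\phi\hat T^0_{zd}+(1-\phi)V .
$$

*Assumed performance.* The matrix $\hat T_{zd}$ is the average of
$$
T_l=\hat T^0_{zd}+\frac{1-\phi_l}q\,(qV-q\hat T^0_{zd})=V+\phi_l(\hat T^0_{zd}-V).
$$
Fix a frequency and use (14), together with $\|q\|_\infty=O(1)$.

- If $\sigma_l\chi\le1/m$, the first expression gives $\|T_l\|\le\hat\gamma(K_0)+O(1/m)$.
- If $\sigma_l\chi\ge m$, then $\chi\ge1/\eta$ and $|f_l|\le m^{-2}$. The second expression gives $\|T_l\|\le\gamma_V+O(m^{-2})$.
- At most one index satisfies neither condition, because $\sigma_l/\sigma_{l+1}=m^2$. For that index, the first expression gives $\|T_l\|=O(1)$.

Thus $\hat\gamma(K)\le\max\{\hat\gamma(K_0),\gamma_V\}+O(1/m)$. Choosing $m$ large in terms of $\kappa$ and $\eta$ proves (16).

*Gap.* By (7), (14) and (17), there is $C'$, depending only on $\kappa$ and $m$, such that
$$
(\chi+\chi^2)|\phi|\le C'\psi(1/(2\chi))
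$$
wherever $\chi>0$. Also $\|\hat T_{wd}\|\le(1+\kappa)\chi|\phi|$ by (6) applied to $K_0$.

Let $\overline G\in\mathcal E(\varepsilon,M)$. At a frequency with $\varepsilon\chi\le1/2$, (2) and (6) give $\|\Lambda\|\le2\chi$. Hence
$$
\|\Lambda\Delta\hat T_{wd}\|\le2(1+\kappa)\varepsilon\chi^2|\phi|\le2(1+\kappa)C'\varepsilon .
$$
At every other frequency, $1/(2\chi)<\varepsilon$, so
$$
\|\Lambda\Delta\hat T_{wd}\|\le(1+\kappa)M\varepsilon\chi|\phi|\le(1+\kappa)C'M\varepsilon\psi(\varepsilon).
$$
This proves (15). $\square$

The appearance of $V$ in (16) has a simple cause. For any controller satisfying (15), letting $M\to\infty$ in (9) gives $\|\hat T_{wd}\|\le18C\psi(3/\rho)$. By (4),
$$
\hat T_{zd}=V+G^+_{zu}(G^+_{wu})^{-1}\hat T_{wd}.
$$
So if $\psi(0+)=0$, then $\hat T_{zd}$ is forced toward $V$ at strong resonances where $G^+_{zu}(G^+_{wu})^{-1}$ stays bounded.

> **NOTE** One controller satisfies (15) for all $\varepsilon$ and $M$ at once, and it preserves stability for every admissible environment. As in [4], no assured bound on the modeling error is needed. The profile only specifies how a fixed budget of attenuation is shared among the possible error levels.

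### 3.4 Characterization of Attainable Profiles

We now compare the two results as the damping vanishes.

**Definition 3.2.** Consider a family of pairs $(G,\overline G_{\rm apx})$, each with a number $\delta\in(0,1]$, where $\inf\delta=0$. The family is *regular* if the following conditions hold.

- Assumptions 2.1 and 3.1 hold with a common $\kappa$, and every member has a retrofit controller with $\hat\gamma\le\kappa$.
- For every $\gamma>0$, there are common $s_0$, $\alpha>0$ and $\ell_0>0$ such that every member is $(\alpha,\delta)$-resonant and has leakage at least $\ell_0$ at effort $\gamma$.

**Theorem 3.3.** For a regular family, the following statements hold, with all constants and bounds uniform over the family.

**(i)** Let $\psi$ be a profile. There are retrofit controllers with bounded $\hat\gamma$ that satisfy (15) for some $C$ if and only if
$$
\int_0^1\log\frac1{\psi(\varepsilon)}\,d\varepsilon<\infty .
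$$

**(ii)** Assign to each member numbers $\varepsilon\in[\delta,1]$ and $M\ge\max\{1,2M_0\}$, and let $c$ be as in Theorem 3.2. If $\varepsilon\log M\le c$, there are retrofit controllers for which $\|T_{zd}\|_\infty$ is bounded on $\mathcal E(\varepsilon,M)$. Conversely, if such controllers exist, then $\varepsilon\log M$ is bounded.

**(iii)** If such controllers exist with $n$ plus the order of the module controller at most $m$, then $\varepsilon^{m+1}M$ is bounded.

**Proof.** (i) Suppose that the integral is finite. Choose $\varepsilon_1>0$ with $\int_0^{\varepsilon_1}\log(1/\psi)\,d\varepsilon\le c$. Apply Theorem 3.2 to the profile that equals $\psi$ on $(0,\varepsilon_1)$ and $1$ elsewhere. This profile is at most $\psi/\psi(\varepsilon_1)$, so (15) follows with a larger constant.

Conversely, insert (15) into (11) and let $M\to\infty$. Monotone convergence gives $\int_\delta^1\log^+(1/(C\psi))\,d\varepsilon\le\Theta$, where $\Theta$ is bounded over the family. Now let $\delta\to0$.

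(ii) For sufficiency, apply Theorem 3.2 with $\psi=1/M$ on $(0,\varepsilon]$ and $\psi=1$ elsewhere. Then $J_K(\varepsilon,M)\le2C\varepsilon$, and $\hat\gamma(K)$ is bounded.

For necessity, suppose that $\|T_{zd}\|_\infty\le\gamma$ on $\mathcal E(\varepsilon,M)$. This set contains the model, so $\hat\gamma(K)\le\gamma$ and $J_K(\varepsilon,M)\le2\gamma$. By (12), $\varepsilon\log M\le\Theta+\log^+(2\gamma)$.

(iii) Use Proposition 3.1 in place of (12). $\square$

For example, as $\varepsilon\to0$, the profile $\exp\{-1/(\varepsilon\log^2(1/\varepsilon))\}$ is attainable, while $\exp\{-1/(\varepsilon\log(1/\varepsilon))\}$ is not. The estimate (3) corresponds to a constant profile.

## 4 Motivating Example Revisited

We first verify the hypotheses for the oscillator networks of Section 2.3. There
$$
G_{wu}^{-1}=(\lambda+2)(\lambda+1)-1,\qquad V=-[\,0\ \ s\ \ \lambda+1\,]^{\sf T}.
$$
We take $q=(s+1)^{-4}$, which gives $\|qV\|_\infty\le2$. In the coordinates $x=(\mathcal K^{1/2}\theta,\dot\theta)$, we have $A+A^{\sf T}\preceq0$ and $\|A\|\le\|\mathcal K\|^{1/2}+1$. Since $\mathcal K\mathbf 1=\mathbf e_1$, we also have $\|\Gamma\|^2=\mathbf e_1^{\sf T}\mathcal K^{-1}\mathbf e_1=1$. Thus $N$ has six unit columns.

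Together with the bound on $\hat\gamma(K_0)$ in Section 2.3, this shows that $\kappa$ depends only on the maximum degree of the graph. For $D<1$, apply Theorem 3.2 with $\psi=D$ on $(0,c/\log(1/D)]$ and $\psi=1$ elsewhere. The gap is then at most $2C\varepsilon$ for every admissible environment with peak at most $1/D$ and error
$$
\varepsilon\le\frac c{\log(1/D)} .
$$
The constants are independent of $D$ and of the number of nodes.

For a fixed graph, the family with $D\to0$ is regular. Indeed, near $\omega_0$, the function $P$ equals $p_0/(\lambda+\omega_0^2)$ plus a term bounded uniformly in $D$. Hence there is $c_0>0$ such that $\rho(\omega)\ge3/\varepsilon$ whenever $\varepsilon\le1$ and $|\omega-\omega_0|+D\le c_0\varepsilon$. This gives resonance with $\delta=2D/c_0$ for small $D$. Furthermore, $G^+_{wd}=P$ and $G^+_{wu}=P/(\lambda+1)$. At $s_0=\sqrt{2\gamma}$, the leakage is therefore at least
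$$
\frac{P(s_0)}2\ge\frac1{2(s_0^2+s_0+\|\mathcal K\|)} .
$$

Lemma 3.2 uses narrow-band dynamic errors, which need not be passive. In this example, the single overlooked spring already imposes the logarithmic limit.

**Proposition 4.1.** Let $T^\varepsilon_{zd}$ be the closed-loop map for $\Delta=-\varepsilon$. Every retrofit controller with $\|U\|_\infty\le\gamma$ satisfies
$$
\int_0^1\log^+\frac p{D\,\|T^\varepsilon_{zd}\|_\infty}\,d\varepsilon\le\frac{4\pi\sqrt\gamma}p .
$$

**Proof.** The first entry of $T^\varepsilon_{zd}$ is $sP_\varepsilon X$, where $X=1+U/(\lambda+1)$ does not depend on $\varepsilon$. By (5), $|X(j\omega_\varepsilon)|\le D\|T^\varepsilon_{zd}\|_\infty/p$.

Since $X$ is stable and $X-1$ has relative degree at least two, Bode's integral [6] gives $\int_0^\infty\log|X(j\omega)|\,d\omega\ge0$. For $\omega\ge0$, we have $|\lambda+1|\ge|1-\omega^2|\ge(1-\omega)^2$. Therefore
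$$
\int_0^\infty\log^+\frac1{|X(j\omega)|}\,d\omega\le\int_{-\infty}^\infty\log\Big(1+\frac\gamma{t^2}\Big)dt=2\pi\sqrt\gamma .
$$
Substituting $\omega=\omega_\varepsilon$ and using $d\omega_\varepsilon/d\varepsilon\ge p/2$ proves the claim. $\square$

In particular, performance $\gamma$ for all stiffness errors in $[0,\varepsilon]$, with $\varepsilon\le1$, requires
$$
\varepsilon\log\frac p{D\gamma}\le\frac{4\pi\sqrt\gamma}p .
$$
By contrast, the damper without an output rectifier has bounded gain for all $\varepsilon\in[0,1]$, by the calculation in Section 2.3. It is not a retrofit controller. In this example, the factor $\log(1/D)$ is thus the price, in modeling accuracy, of a linear controller that preserves stability for every admissible environment.

## 5 Concluding Remarks

In this paper, we determined how far the linear dependence on the modeling error in [4] can be improved. For regular families, the findings are as follows.

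- The term $M\varepsilon$ can be replaced by $\varepsilon(1+M\psi(\varepsilon))$ exactly when $\log\psi$ is integrable at zero.
- The accuracy threshold is of order $1/\log M$. It is attained within the architecture of [4], while designs of bounded order gain only a power of $\varepsilon$.

The sharpness concerns the integral test and the order of the threshold. The constants in Theorem 3.2 are very conservative, and finding the best ones remains open. The lower bounds apply to linear time-invariant retrofit controllers, as defined in [4]. They do not cover switching or adaptive controllers, or subsystems with redundant actuators.
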